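\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Implicit Bias of Spectral Neural Networks\\ Requires Nearly Identical Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix sensing with aligned measurements is the standard setting in which small initialization provably leads to nuclear norm minimization. Chu, Dong, Ghosh, Lam and Mukherjee proved this for Spectral Neural Networks (SNN) of any width, with all neurons initialized alike at scale $\eps$. We determine how different the neurons may be. The conclusion holds on all aligned instances if and only if the permitted relative difference between neurons decays faster than every power of $1/\log(1/\eps)$. Above this threshold, no approximation factor is possible. In particular, for every width $K\ge2$, every activation of at most exponential growth and every $R$, we construct nine diagonal measurements of a rank-one $11\times11$ matrix with the following property. As $\eps\to0$, identical neurons recover the matrix. From almost every aligned initial direction, the network instead converges to an interpolant that is orthogonal to it and has at least $R$ times its nuclear norm.
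\end{abstract}

\section{Introduction}

An overparameterized model can fit its data in many ways, and the choice that training makes among them is its \emph{implicit bias}. Theorems on implicit bias are often proved for a symmetric initialization that makes the dynamics tractable. Since networks are initialized at random, it matters whether the symmetry is a convenience of the proof or the cause of the bias.

The basic positive result in matrix sensing is due to Gunasekar et al.\ \cite{gunasekar}: for commuting measurements, matrix factorization started near zero minimizes the nuclear norm. Deeper factorizations were treated in \cite{arora,yun}. The role of the initial direction is well understood for the underlying diagonal networks. At depth two, its effect disappears as the scale tends to zero \cite{woodworth,azulay}. At larger depth, Zhao et al.\ \cite{zhao} show that it determines the weights of a weighted $\ell_1$ norm, through a formula that is continuous in the direction. Models of this kind follow a mirror flow, and the same theory applies when the flow has one state-dependent change of time \cite{azulay,vega}.

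On the negative side, Razin and Cohen \cite{razin} and Li, Luo and Lyu \cite{li} showed that matrix factorization can end far from the least nuclear norm. Their examples use measurements that do not commute.

Chu, Dong, Ghosh, Lam and Mukherjee \cite{chu} extended the positive theory to the nonlinear model $X=\sum_{k=1}^K\alpha_k\Gamma(U_kV_k^\top)$, where $\Gamma$ applies an activation to the singular values. For measurements with common singular vectors, they prove that the nuclear norm is minimized as the initial scale $\eps$ tends to zero \cite[Theorem 3.3]{chu}. The width $K$ is arbitrary, but the neurons start with the same spectral coordinates and remain copies of one another.

In this paper, we determine how far that hypothesis can be relaxed while the measurements and the initialization stay exactly aligned. Let $\delta$ be the relative difference between the neurons at time zero. Theorem~\ref{thm:upper} shows that every instance has an exponent $P$ such that the bias survives when $\delta\le\log^{-P}(1/\eps)$. Theorem~\ref{thm:lower} gives, for every $P$, an instance with $P+9$ measurements on which $\delta=\log^{-P}(1/\eps)$ makes the nuclear norm too large by any prescribed factor. Together they give a sharp threshold, and the case $P=0$ gives failure from almost every initial direction (Theorem~\ref{thm:sharp}). The counterexample also applies to $\alpha_1U_1V_1^\top+\alpha_2U_2V_2^\top$ with small dense Gaussian factors. We know of no earlier example with commuting measurements in which an arbitrarily small change of the initial direction turns exact nuclear norm minimization into such a failure.

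The cause is that the output weight $\alpha_k$ acts as a learning rate for neuron $k$. Distinct neurons therefore run on distinct clocks and build distinct dual certificates. We steer two certificates to nearly opposite values on a pair of nearly opposite columns, after which the neurons fit the data with large terms that almost cancel. Several of our tools are borrowed. The conserved quantities and the final duality argument adapt those of \cite{chu}. The slow time scale and the description of saddles by sign-constrained least squares come from work on flows with one clock \cite{burger,berthier,pesme,bpv}. The new parts are the estimates on how fast the clocks separate and the construction that exploits their separation.

\section{Spectral Neural Networks with Unequal Neurons}

\subsection{Aligned matrix sensing}
We observe $y_i=\langle A_i,X^\star\rangle$, $i\in[m]$, for some $X^\star\in\R^{d_1\times d_2}$, and use the loss $\frac12\sum_i(y_i-\langle A_i,X\rangle)^2$. The factor $1/m$ of \cite{chu} is absorbed into the data. Put $n=\min\{d_1,d_2\}$. The instance is \emph{aligned} if $A_i=\Phi\diag(b_i)\Psi^\top$, where $\Phi,\Psi$ have $n$ orthonormal columns. Let $B\in\R^{m\times n}$ have rows $b_i^\top$, and let $\OPT$ be the least nuclear norm of an interpolant. For every interpolant $X$, the diagonal $\tilde x$ of $\Phi^\top X\Psi$ satisfies
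\begin{equation}\label{eq:diag}
 B\tilde x=y,\qquad \|\tilde x\|_1\le\|X\|_*.
\end{equation}

\subsection{Reparameterization and initialization}
The model is $X=\sum_{k=1}^K\alpha_k\Gamma(U_kV_k^\top)$, where $\Gamma$ applies $\gamma$ to each singular value. As in \cite{chu}, an \emph{activation} $\gamma$ is odd and real analytic, with $\gamma'>0$ and $\gamma'(0)=1$. The factors start in the form $U_k=\Phi\diag(u_k)O_k^\top$, $V_k=\Psi\diag(v_k)O_k^\top$ with $O_k^\top O_k=I_n$. We take
\[
 \alpha_k(0)=1,\qquad u_k(0)=\eps\bar u_k,\qquad v_k(0)=\eps\bar v_k .
\]
The numbers $\sigma^\pm_{kj}=|\bar u_{kj}\pm\bar v_{kj}|$ form the \emph{shape} of neuron $k$. They may depend on $\eps$, but always lie in a fixed compact subinterval of $(0,\infty)$. We write
\[
 \Lambda=\log(1/\eps),\qquad \delta=\max_{k,j,\pm}\bigl|\log\sigma^\pm_{kj}-\log\sigma^\pm_{1j}\bigr|,
\]
and call $\delta$ the \emph{spread}. The initialization of \cite{chu} is $\bar u_k=\mathbf1$, $\bar v_k=0$, which has spread zero.

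\subsection{Gradient flow and conserved quantities}
By \cite[Theorem 3.1]{chu}, gradient flow preserves the form of the factors, and $X=\Phi\diag(x)\Psi^\top$, where
\[
 z_{kj}=u_{kj}v_{kj},\qquad x=\sum_k\alpha_k\gamma(z_k).
\]
The loss is $L=\frac12\|y-Bx\|_2^2$. With $\xi=B^\top(y-Bx)$, the parameters $\theta=(\alpha,u,v)$ obey
\begin{equation}\label{eq:flow}
 \dot\alpha_k=\langle\gamma(z_k),\xi\rangle,\qquad
 \frac d{dt}(u_{kj}\pm v_{kj})=\pm\alpha_k\gamma'(z_{kj})\xi_j\,(u_{kj}\pm v_{kj}).
\end{equation}
Since $\dot L=-\|\dot\theta\|^2$, the flow is global. Differentiating $\sqrt L$, as in \cite[Lemma 3.3]{chu}, gives
\begin{equation}\label{eq:PL}
 \|\dot\theta\|^2\ge cL\text{ on }[t_0,t_1]\quad\Longrightarrow\quad
 \int_{t_0}^{t_1}\|\dot\theta\|\,dt\le2\sqrt{L(t_0)/c},
\end{equation}
and $L$ then decays exponentially on that interval. We denote the limit of $X(t)$ by $X^\eps_\infty$.

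Define
\[
 F(z)=\int_0^{|z|}\frac{2\gamma(s)}{\gamma'(s)}\,\frac{ds}{2|s|},\qquad
 E(z)=\int_0^z\Bigl(\frac1{\gamma'(s)}-1\Bigr)\frac{ds}{2|s|}.
\]
For $z>0$ put $G(z)=\frac12\log(4z)+E(z)$, so that $G'(z)=1/(2z\gamma'(z))$. The function $\psi=F\circ G^{-1}$ satisfies
\begin{equation}\label{eq:psi}
 \psi'(\phi)=2\gamma(G^{-1}(\phi))\asymp e^{2\phi}\qquad\text{on each half-line }\phi\le G(z_0).
\end{equation}
By Cauchy--Schwarz,
\[
 \bigl(F(2z)-F(z)\bigr)\log\frac{\gamma(2z)}{\gamma(z)}\ge\Bigl(\int_z^{2z}s^{-1/2}ds\Bigr)^2\ge\frac z2 .
\]
Thus $F(\infty)=\infty$ whenever $\gamma$ grows at most exponentially, as do $\tanh$, $\arctan$, $\sinh$ and the identity. Also, $F$ and $\gamma$ cannot both be bounded, so for every activation
\begin{equation}\label{eq:coercive}
 z\mapsto\gamma(z)\sqrt{1+F(z)}\quad\text{is an increasing bijection of }[0,\infty).
\end{equation}

Each neuron has its own dual vector in the row space of $B$. We set
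\[
 q_k=\int_0^t\alpha_k\xi\,dt,\quad p_k=\frac{q_k}\Lambda,\quad
 \phi^\pm_{kj}=\log(\eps\sigma^\pm_{kj})\pm q_{kj},\quad
 \omega_j=\sum_k(u_{kj}^2+v_{kj}^2).
\]

\begin{lemma}\label{lem:coord}
Fix $Z>0$. For small $\eps$, up to the first time at which some $|z_{kj}|$ equals $Z$, the following hold with constants independent of $\eps$ and $t$.

(i) $\phi^\pm_{kj}=\log|u_{kj}\pm v_{kj}|\pm E(z_{kj})+O(\eps)$. In particular,
\begin{equation}\label{eq:small}
 |p_{kj}|\le1+O(1/\Lambda),\qquad |z_{kj}|\le C\eps^{2(1-p_{kj}\sgn z_{kj})}.
\end{equation}

(ii) $\alpha_k^2=1+\sum_jF(z_{kj})+O(\eps)$, and $F(z_{kj})=\psi(\phi^+_{kj})+\psi(\phi^-_{kj})+O(\eps)$.

(iii) $\omega_j\ge c\eps^2$, and $\theta$ stays in a fixed compact set on which all $\alpha_k\ge\frac12$.
\end{lemma}
\begin{proof}
We drop the indices. The quantity $\beta=|u^2-v^2|\asymp\eps^2$ is conserved, and $\dot z=\alpha\gamma'(z)\xi\sqrt{\beta^2+4z^2}$. Let $F_\beta,E_\beta$ be the integrals defining $F,E$ with the denominator $2|s|$ replaced by $\sqrt{\beta^2+4s^2}$. Differentiation shows that
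\[
 \alpha^2-\sum_jF_{\beta_j}(z_j)\qquad\text{and}\qquad\log|u\pm v|\pm E_\beta(z)\mp q
\]
are conserved. The reciprocals of the two denominators differ by at most $\min\{1/|s|,\beta/s^2\}$. Hence $F_\beta-F$ and $E_\beta-E$ are $O(\beta\log(1/\beta))=O(\eps)$ on $[-Z,Z]$. This gives (i) and the first identity in (ii), from which (iii) follows.

If $z\ge0$, then $(u-v)^2\le\beta$ and $(u+v)^2/4=z+O(\eps^2)$. By (i), $\phi^+=G((u+v)^2/4)+O(\eps)$ and $e^{2\phi^-}=O(\eps^2)$. So $\phi^\pm\le G(Z+1)$, and \eqref{eq:psi} gives the second identity in (ii). The case $z\le0$ is symmetric.
\end{proof}

\section{Analysis for Nearly Identical Neurons}

Escaping a saddle takes time of order $\Lambda$, so a direct Gr\"onwall estimate lets the spread grow by a power of $1/\eps$. We will show that it grows by at most a power of $\Lambda$ over the whole trajectory. This requires control near all critical points, including degenerate ones.

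Fix a compact set $\mathcal K$ of parameters on which all $\alpha_k\ge\frac12$. On $\mathcal K$ we have
\[
 -\dot L=\|\dot\theta\|^2\asymp\Delta:=\sum_j\omega_j\xi_j^2,\qquad |x_j|\le C\omega_j .
\]
We use Hoffman's theorem \cite{hoffman}: the distance from $x$ to a nonempty polyhedron $\{x':Mx'\le b\}$ is at most $C\|(Mx-b)_+\|$, where $C$ depends only on $M$.

\begin{lemma}\label{lem:local}
Every $\theta^\circ\in\mathcal K$ has a neighborhood in $\mathcal K$ on which
\[
 \|\xi-\xi^\circ\|\le C\Delta^{1/3},\qquad |L-L^\circ|\le C\Delta^{2/3},
\]
and on which $\xi_j/\xi^\circ_j\ge\frac12$ whenever $\xi_j^\circ\ne0$. Here $^\circ$ denotes the value at $\theta^\circ$.
\end{lemma}
\begin{proof}
The last assertion is continuity, and the others are trivial if $\Delta^\circ>0$. If $\Delta^\circ=0$, the indices split into
\[
 I_1=\{\omega_j^\circ>0,\ \xi_j^\circ=0\},\quad I_2=\{\omega^\circ_j=\xi_j^\circ=0\},\quad I_3=\{\omega_j^\circ=0,\ \xi_j^\circ\ne0\}.
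\]
Near $\theta^\circ$ we have $\omega_j\ge c$ on $I_1$ and $|x_j|\le C\Delta$ on $I_3$. Put $e=\|B(x-x^\circ)\|_2$. The polyhedron
\[
 \{x':\ Bx'=Bx^\circ,\quad |x'_j|\le|x_j|\text{ on }I_2,\quad x'_j=0\text{ on }I_3\}
\]
contains $x^\circ$, and only its right-hand side depends on $x$. By Hoffman's theorem it contains a point $x'$ with $\|x-x'\|\le C(e+\Delta)$. On $I_1\cup I_2$ we also have $|x_j-x'_j|\le C\omega_j$, and therefore $|x_j-x_j'|\le C\sqrt{\omega_j(e+\Delta)}$. It follows that
\[
 e^2=\langle\xi^\circ-\xi,x-x'\rangle\le C\sqrt{\Delta(e+\Delta)}+C\Delta .
\]
As $\Delta$ is bounded, $e\le C\Delta^{1/3}$, which proves the first bound. The second follows from $L-L^\circ=-\sum_{j\in I_3}\xi_j^\circ x_j+e^2/2$.
\end{proof}

\begin{lemma}\label{lem:var}
There is a constant $C$ such that every trajectory segment in $\mathcal K$ has length at most $C$ and satisfies
\begin{equation}\label{eq:var}
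 \int|\xi_j|\,\mathbf1\{\omega_j\ge\zeta\}\,dt\le C\log(1/\zeta)\qquad(j\in[n],\ 0<\zeta\le\tfrac12).
\end{equation}
\end{lemma}
\begin{proof}
Stationary trajectories are trivial, so assume $\Delta>0$. Cover $\mathcal K$ by finitely many neighborhoods from Lemma~\ref{lem:local}, and let $d(L)$ be the distance from $L$ to the corresponding finite set of values $L^\circ$. Then $\Delta\ge c\,d(L)^{3/2}$. Following \L ojasiewicz \cite{loj}, we use $L$ as the variable of integration, with $dt\asymp|dL|/\Delta$. The length is at most $C\int d(L)^{-3/4}dL\le C$.

By the Lebesgue number lemma, the segment now splits into a bounded number of arcs, each inside one neighborhood. Consider one arc. If $\xi_j^\circ=0$, the integrand in \eqref{eq:var} is at most $C\min\{\Delta^{1/3},\sqrt{\Delta/\zeta}\}$. Splitting at $d(L)=\zeta^2$, we bound the integral by
\[
 C\int\min\bigl\{d(L)^{-1},\,\zeta^{-1/2}d(L)^{-3/4}\bigr\}\,dL\le C\log(1/\zeta).
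\]
If $\xi_j^\circ\ne0$, then $\xi_j$ has one sign on the arc. By \eqref{eq:flow}, each of the $2K$ functions $\log(u_{kj}\pm v_{kj})^2$ is monotone, with speed at least $c|\xi_j|$. Whenever $\omega_j\ge\zeta$, one of them lies in $[\log(\zeta/K),C]$. This gives the same bound.
\end{proof}

We can now compare the dual vectors of two neurons.

\begin{lemma}\label{lem:sync}
On the time interval of Lemma~\ref{lem:coord}, we have $\|q_k-q_1\|_\infty\le(\delta+\eps)\Lambda^{C}$.
\end{lemma}
\begin{proof}
Put $w=q_k-q_1$ and
\[
 \mathcal E=\delta+\eps+\sum_j\max\{\omega_j,1/\Lambda\}\,|w_j| .
\]
Lemma~\ref{lem:coord} and \eqref{eq:psi} give
\[
 |\alpha_k-\alpha_1|\le C\sum_j\omega_j(|w_j|+\delta)+C\eps\le C\mathcal E .
\]
Also $\dot w=(\alpha_k-\alpha_1)\xi$ and $|\dot\omega_j|\le C\omega_j|\xi_j|$. Hence, almost everywhere,
\[
 \dot{\mathcal E}\le C\mathcal E\sum_j|\xi_j|\bigl(\mathbf1\{\omega_j\ge1/\Lambda\}+1/\Lambda\bigr).
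\]
Apply \eqref{eq:var} to the first term with $\zeta=1/\Lambda$. Apply it to the second with $\zeta=c\eps^2$, for which the indicator is always one. The sum has integral $O(\log\Lambda)$, so $\mathcal E\le(\delta+\eps)\Lambda^C$. Finally, $|w_j|\le\Lambda\mathcal E$.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix an aligned instance, an activation, a width and an interval for the shapes. There are $P,C<\infty$ such that, for all small $\eps$ and every initialization with spread $\delta\le\Lambda^{-P}$, gradient flow converges to an interpolant with
\[
 \|X_\infty^\eps\|_*\le\OPT+C/\Lambda .
\]
In particular, for $K=1$ the conclusion holds for every shape.
\end{theorem}
\begin{proof}
Let $\Pi$ project onto the row space of $B$. Since the loss decreases, $\|\Pi x\|_1\le C_0$ for a constant depending only on the instance. By \eqref{eq:coercive}, choose $Z$ with $\gamma(Z)\sqrt{1+F(Z)}>C_0+1$. Then choose $P$ so that Lemma~\ref{lem:sync} gives $\|q_k-q_1\|_\infty\le1$.

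As long as $\max|z_{kj}|\le Z$, we obtain from \eqref{eq:small} that
\[
 |z_{kj}|(1-p_{1j}\sgn z_{kj})\le\frac{|z_{kj}|}{\Lambda}\Bigl(1+\frac12\log\frac C{|z_{kj}|}\Bigr)=O(1/\Lambda).
\]
Multiplying by the bounded factors $\alpha_k\gamma(z_{kj})/z_{kj}$ and summing gives
\begin{equation}\label{eq:gap}
 \|x\|_1\le\sum_k\alpha_k\|\gamma(z_k)\|_1\le\langle p_1,\Pi x\rangle+O(1/\Lambda).
\end{equation}
The right side is at most $C_0+O(1/\Lambda)$. By Lemma~\ref{lem:coord}(ii), no $|z_{kj}|$ ever reaches $Z$. Therefore $\|\dot\theta\|^2\ge c\eps^2\|\xi\|^2\ge c'\eps^2L$ at all times, and \eqref{eq:PL} gives convergence to zero loss.

Let $\tilde x$ be the vector \eqref{eq:diag} of an optimal interpolant. Then $\Pi x(t)\to\Pi\tilde x$, and $\langle p_1,\Pi\tilde x\rangle=\langle p_1,\tilde x\rangle\le(1+O(1/\Lambda))\OPT$. Letting $t\to\infty$ in \eqref{eq:gap} completes the proof.
\end{proof}

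\section{Analysis for Distinct Neurons}

We now show that no single exponent $P$ serves all instances. Our instance has three blocks. The \emph{amplifier} turns a spread of $\Lambda^{-P}$ into a definite lead for some neurons, the leaders. The \emph{dip} makes the leaders very fast and then slightly slower. In the \emph{trap}, this slowdown lets another neuron capture a coordinate and become fast itself. It then captures a column that is almost opposite to a column used by the leaders.

\subsection{The instance}

Fix $K\ge2$, $R\ge2$ and an integer $P\ge0$. Put
\[
 N=5000K^3,\qquad\kappa=\frac1{150KNR},
\]
and assume that $F(\infty)>4/\kappa^2$. This is automatic if $\gamma$ grows at most exponentially.

We call $\mu_{kj}=\alpha_k|\gamma(z_{kj})|$ the \emph{mass} of neuron $k$ on coordinate $j$. Using \eqref{eq:coercive}, define $\Theta(\mu)=\sqrt{1+F(\hat z)}$, where $\gamma(\hat z)\sqrt{1+F(\hat z)}=\mu$. The function $\Theta$ is continuous and strictly increasing, with $\Theta(0)=1$. Since $\Theta(\mu)/\mu=1/\gamma(\hat z)$ decreases, we have $\Theta(\lambda\mu)\le\lambda\Theta(\mu)$ for $\lambda\ge1$. If $\alpha_k^2=1+\sum_jF(z_{kj})$, then $|z_{kj}|\le\hat z(\mu_{kj})$, and so
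\begin{equation}\label{eq:speed}
 \max_j\Theta(\mu_{kj})^2\le\alpha_k^2\le1+\sum_j\bigl(\Theta(\mu_{kj})^2-1\bigr).
\end{equation}

Choose $S$ with $\Theta(S)>2/\kappa$, and put $T=150KSN$. The last parameter $\eta>0$ will be small in terms of $\gamma,K,R,P,S$. Define a block diagonal matrix $B_0$ and a vector $y$ by writing $\|y-B_0x\|_2^2$ as the sum of the following three expressions. Each block has its own coordinates, which we index locally.

\medskip
\noindent\emph{Amplifier.} With $\nu_j=(P+2)/(j+1)$, take $\sum_{j=0}^P\nu_j(\eta-x_j)^2/\eta$.

\medskip
\noindent\emph{Dip.} Take $\|KSf_0-\sum_{j=1}^4x_jf_j\|_2^2/(KS)$, where
\[
 f_0=(12,1,1),\quad f_1=\tfrac{(1,1,-1)}{12},\quad f_2=\tfrac{(1,0,0)}{20},\quad
 f_3=\tfrac{(12,1,0)}{239},\quad f_4=\tfrac{(0,1,2)}{15}.
\]

\noindent\emph{Trap.} Take $\sum_{i=1}^5(M_i-(Jx)_i)^2/M_i$, where $M=(\eta,\eta,\eta,S,S)$ and $J$ has columns
\begin{gather*}
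 J_1=(1,0,0,0,0),\qquad J_2=(-1,1,0,0,0),\qquad J_3=(-1,-2,2,0,0),\\
 J_4=(1,2,-4,2,0),\qquad J_5=\kappa e_5-(1-5\kappa)J_3 .
\end{gather*}
The columns of $J^{-1}$ are nonnegative. They are
\[
 e_1,\quad(1,1,0,0,0),\quad(\tfrac32,1,\tfrac12,0,0),\quad(\tfrac32,1,1,\tfrac12,0),\quad\kappa^{-1}(0,0,1-5\kappa,0,1).
\]

Add one more coordinate $\star$ with column $y/T$, so that $B=[B_0,\ y/T]$. Put $A_i=\diag(b_i)$ and $X^\star=Te_\star e_\star^\top$. Then $m=P+9$ and $d_1=d_2=P+11$. For small $\eta$,
\begin{equation}\label{eq:y}
 \|y\|_2^2=146KS+2S+O(\eta)<T/N .
\end{equation}
Define $X^\dagger=\diag(x^\dagger)$, where $x^\dagger_\star=0$ and the three blocks of $x^\dagger$ are
\[
 \eta\mathbf1,\qquad KS\,(0,120,\tfrac{239}2,\tfrac{15}2),\qquad J^{-1}M .
\]

\begin{lemma}\label{lem:opt}
The matrix $X^\star$ is the unique interpolant of least nuclear norm. The matrix $X^\dagger$ is an interpolant of rank $m$ with $\langle X^\dagger,X^\star\rangle=0$ and $\|X^\dagger\|_*>R\|X^\star\|_*$. The columns of $B$ on the support of $x^\dagger$ form a basis of $\R^m$.
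\end{lemma}
\begin{proof}
Let $x$ be the diagonal of an interpolant $X$. The last equation of the trap is $\kappa x_5+Sx_\star/T=S$, that is, $x_5=R(T-x_\star)$. Hence $\|X\|_*\ge|x_\star|+R|T-x_\star|\ge T$. Equality forces $e_\star^\top Xe_\star=T=\|X\|_*$, and thus $X=X^\star$. The fifth trap coordinate of $x^\dagger$ is $RT$. The remaining claims follow by inspection of the blocks.
\end{proof}

We consider initializations with the following property.

\medskip
\noindent\textbf{(Lead)} For some $1\le h<K$, the neurons $1,\dots,h$ (the \emph{leaders}) have equal shapes. For some fixed $c>0$, every \emph{follower} $k>h$ satisfies $\log\sigma^+_{1j}-\log\sigma^+_{kj}\ge c\Lambda^{-P}$ on every amplifier coordinate $j$.

\medskip
\noindent By \eqref{eq:flow}, the leaders have the same $\alpha_k,z_k,p_k$ at all times.

\subsection{The dynamics in slow time}

Fix a large $Z$, and stop the flow at the first time $\Lambda\tau_\eps$ at which some $|z_{kj}|=Z$. In the slow time $\tau=t/\Lambda$, the functions $p_k$ are uniformly Lipschitz. By Lemma~\ref{lem:var}, $\theta$ has uniformly bounded variation. By the Arzel\`a--Ascoli and Helly theorems, every sequence $\eps\to0$ has a subsequence along which $h$ is constant, $\tau_\eps\to\bar\tau\in[0,\infty]$, the $p_k$ converge locally uniformly, and $\theta$ converges pointwise. We take the right-continuous version of the limit, which changes it at only countably many times. Functions of $\tau$ will denote these limits.

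Say that neuron $k$ \emph{holds} $\pm j$ if $p_{kj}=\pm1$. Let $\mathcal C(\tau)$ be the cone generated by the vectors $\pm e_j$ for which some neuron holds $\pm j$. Call a time \emph{safe} if $\star$ is not held, no coordinate is held with both signs, and no dip coordinate is held with a negative sign.

\begin{lemma}\label{lem:limit}
For $\tau<\bar\tau$ the following hold.

(i) $p_k=\int_0^\tau\alpha_k\xi$, $|p_{kj}|\le1$ and $\alpha_k^2=1+\sum_jF(z_{kj})$. If $z_{kj}\ne0$, then $p_{kj}=\sgn z_{kj}$.

(ii) $x(\tau)$ minimizes the loss over $\mathcal C(\tau)$, and $\xi$ is piecewise constant with finitely many jumps.

(iii) While $\star$ is not held, the residual of a block can change only when some $p_{kj}$ in that block arrives at $\pm1$ with nonzero velocity.

\noindent Moreover, if $Z$ is large enough and $\bar\tau<\infty$, then $\bar\tau$ is not safe.
\end{lemma}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:coord} and dominated convergence. It implies $x\in\mathcal C(\tau)$. The right derivative of $p_{kj}$ is $\alpha_k\xi_j$, so $\pm\xi_j\le0$ whenever $\pm j$ is held. At continuity points of $\theta$ the derivative is two-sided, so $\xi_j=0$ for held $j$ and $\langle x,\xi\rangle=0$. The last identity extends to all times by right continuity. These are the optimality conditions in (ii). There are finitely many cones, so $\xi$ takes finitely many values. It has bounded variation, and hence finitely many jumps.

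If $\star$ is not held, the minimization splits over the blocks. Suppose that no arrival occurs in a block at time $\tau$. Then $\xi_j(\tau-)=0$ on all its held coordinates. Since $x(\tau-)\in\mathcal C(\tau)$, this block of $x(\tau-)$ is still optimal, which proves (iii).

Finally, suppose that $\bar\tau$ is finite and safe, and consider the actual flow at time $\Lambda\tau_\eps$. By \eqref{eq:small}, we have $x_\star=o(1)$ and $|x_j|=\sum_k\mu_{kj}+o(1)$, and the dip coordinates are at least $-o(1)$. Now $\|Bx\|_2\le2\|y\|_2+o(1)$, the amplifier and trap matrices are invertible, and $\langle f_j,f_0\rangle>0$ for all $j$. So all masses are bounded by a constant independent of $Z$. For large $Z$, Lemma~\ref{lem:coord}(ii) and \eqref{eq:coercive} contradict $\max|z_{kj}|=Z$.
\end{proof}

Let $s_k=\int_0^\tau\alpha_k$ be the \emph{clock} of neuron $k$. Since $Bx$ is the projection of $y$ onto a cone, $\xi_\star=\|y-Bx\|_2^2/T\le\|y\|_2^2/T$. By \eqref{eq:y},
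\begin{equation}\label{eq:star}
 \star\text{ is not held while }\max_ks_k\le N .
\end{equation}

Let $\tau_1$ be the time at which $\max_ks_k=1$. On the dip and the trap, the largest initial value of $|\xi_j|$ is $1$, so these blocks stay zero before $\tau_1$. Amplifier coordinate $j$ has $\xi_j=\nu_j$ until the time $\tau^{(j)}$ at which $\max_ks_k=1/\nu_j$. From then on, while $\star$ is not held, it has $x_j=\eta$ and $\xi_j=0$. All times up to $\tau_1$ are safe, and so
\[
 0<\tau^{(0)}<\dots<\tau^{(P)}<\tau_1<\bar\tau .
\]

\subsection{Separation of the neurons}

The next lemma shows that each amplifier coordinate after the first multiplies the advantage of the leaders by a factor of order at least $\Lambda$. This is not visible in the limit, so its proof works at positive $\eps$.

\begin{lemma}\label{lem:amp}
Assume (Lead), and let $\eta$ be small in terms of $\gamma,K,P$. Then every follower satisfies $1-C\eta\le s_k(\tau_1)<s_1(\tau_1)=1$.
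\end{lemma}
\begin{proof}
Fix $\tau'\in(\tau^{(P)},\tau_1)$ and consider $0\le t\le\Lambda\tau'$. In this proof, $j$ ranges over the amplifier and $C$ depends only on $\gamma,K,P$. We write $O_*$ for a term bounded by a fixed positive power of $\eps$, with constants that may depend on everything else. Such terms remain $O_*$ after integration in time. By Lemma~\ref{lem:coord}(i), $\omega_i=O_*$ outside the amplifier. We have
\[
 \xi_j=\nu_j(1-\tilde x_j/\eta),\qquad\tilde x_j=x_j+\eta x_\star/T,\qquad x_\star,\dot x_\star=O_* .
\]

\emph{Step 1: the overshoot is small.} Put $\mathcal N_j=\int_0^t(\xi_j)_-$. Consider the maximal initial interval on which $\mathcal N_j\le1$ and $\tilde x_j\le2\eta$ for all $j$. There $q_{kj}\ge-O(1)$, so $e^{2\phi^-_{kj}}=O_*$ and $(z_{kj})_-=O_*$. It follows that $|z_{kj}|\le C\eta$ and $|\alpha_k-1|\le C\eta$. Since $(\dot\alpha_k)_-\le C\eta\sum_j(\xi_j)_-+O_*$, we also have $\int|\dot\alpha_k|\le C\eta$.

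When $\xi_j<0$, we have $\tilde x_j>\eta$ and hence $\omega_j\ge\eta$. At such times, \eqref{eq:flow} gives
\[
 \frac d{dt}\tilde x_j\le C\eta\sum_k|\dot\alpha_k|-\frac\eta2(\xi_j)_-+O_* .
\]
Integrating over these times yields $(\tilde x_j-\eta)_++\frac\eta2\mathcal N_j\le C\eta^2$. For small $\eta$ this improves both assumed bounds, so they hold on all of $[0,\Lambda\tau']$.

\emph{Step 2: the leaders keep their advantage.} Fix a follower $k$, and put
\[
 w_j=\phi^+_{1j}-\phi^+_{kj},\qquad
 g_j=\frac1{\alpha_1+\alpha_k}\int_0^1\psi'(\phi^+_{1j}-\vartheta w_j)\,d\vartheta,\qquad a=\sum_jg_jw_j .
\]
Lemma~\ref{lem:coord}(ii) gives $\alpha_1-\alpha_k=a+O_*$, so $\dot w_j=a\xi_j+O_*$. By Step 1, every $\phi^+$ in the amplifier satisfies $e^{2\phi^+}\le C\eta$ and never falls more than $2$ below an earlier value. By \eqref{eq:psi},
\[
 0<g_j\le C\eta,\qquad g_j(t')\le Cg_j(t)\quad(t'\le t).
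\]
Let $W_j=w_j(0)+\int_0^ta\,(\xi_j)_+$ and $a^*=\max_{[0,t]}a$. By (Lead), $w_j(0)\ge c\Lambda^{-P}$, which dominates every $O_*$ term. In particular $a(0)>0$. As long as $a\ge0$, the $W_j$ are nondecreasing, and $\mathcal N_j\le1$ gives
\[
 \tfrac12W_j-a^*\le w_j\le2W_j .
\]
The upper bound implies $a^*\le C\sum_jg_jW_j$. The lower bound then implies
\begin{equation}\label{eq:a}
 a\ge\frac12\sum_jg_jW_j-C\eta\,a^*\ge\frac14\sum_jg_jW_j>0 .
\end{equation}
Thus $a$ never vanishes, and \eqref{eq:a} holds throughout. We also obtain $w_j\ge-a^*\ge-1$ for every follower.

\emph{Step 3: the advantage grows.} Here $c'>0$ denotes constants independent of $\eps$. At a continuity point just after $\tau^{(j)}$ we have $x_j\to\eta$, so $\phi^+_{lj}$ is bounded below for some neuron $l$. By the last bound of Step 2, the same holds for $\phi^+_{1j}$. By Step 1, it remains true at later times. Therefore
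\[
 g_j\ge c'\int_0^1e^{-4\vartheta W_j}d\vartheta\ge\frac{c'}{1+4W_j},
\]
and \eqref{eq:a} gives $a\ge c'\min\{1,W_j\}$ from any fixed slow time after $\tau^{(j)}$ onward.

We claim that $a\ge c'\Lambda^{j-P}$ from any such time onward. For $j=0$ this follows from (Lead). Suppose it holds for some $j<P$. On $(\tau^{(j)},\tau^{(j+1)})$ we have $\xi_{j+1}\to\nu_{j+1}>0$ almost everywhere, and this interval lasts for a time of order $\Lambda$. Hence $W_{j+1}\ge c'\Lambda^{j+1-P}$ by its end, which proves the claim for $j+1$.

Let $\eps\to0$ and then $\tau'\uparrow\tau_1$. We obtain $1\le\alpha_k\le\alpha_1\le1+C\eta$ almost everywhere on $[0,\tau_1]$, with $\alpha_k<\alpha_1$ after $\tau^{(P)}$. Integration proves the lemma.
\end{proof}

Any positive lead, however small, now determines the final solution.

\begin{lemma}\label{lem:path}
Assume (Lead), and let $\eta$ be small in terms of $\gamma,K,R,P,S$. Then $\bar\tau=\infty$, and $x(\tau)=x^\dagger$ for all large $\tau$.
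\end{lemma}
\begin{proof}
We use the leaders' clock $s=s_1$ as time. With $\rho_k=\alpha_k/\alpha_1$, we have $dp_k/ds=\rho_k\xi$. In this proof, $o(1)$ refers to $\eta\to0$ and is uniform in the initialization and the subsequence.

Let $\tau_2$ be the first time at which one of the following happens:
\begin{itemize}
\item[(a)] a follower holds a dip coordinate or one of the first three trap coordinates;
\item[(b)] some neuron holds $\star$;
\item[(c)] some neuron holds the fifth trap coordinate.
\end{itemize}
We describe the motion before $\min\{\tau_2,\bar\tau\}$, and then identify the event at $\tau_2$. At each arrival we use Lemma~\ref{lem:limit}(ii): a vector in the cone is optimal if $\xi_j=0$ on its support and $\pm\xi_j\le0$ for each held $\pm j$. The held columns will always be linearly independent, so the minimizer is unique.

\emph{Step 1: the dip.} Only leaders hold coordinates of this block. Here $\xi_j=\langle f_j,r\rangle$ with $r=f_0-\sum_jx_jf_j/(KS)$. Lemma~\ref{lem:limit} gives the following evolution.
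\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c}
 s&x/(KS)&r&p_1\text{ at the end of the interval}\\\hline
 {[0,1)}&0&(12,1,1)&(1,\frac35,\frac{145}{239},\frac3{15})\\
 {[1,2)}&(48,0,0,0)&(8,-3,5)&(1,1,\frac{238}{239},\frac{10}{15})\\
 {[2,3)}&(0,240,0,0)&(0,1,1)&(1,1,1,\frac{13}{15})\\
 {[3,4)}&(0,0,239,0)&(0,0,1)&(\frac{11}{12},1,1,1)\\
 {\ge4}&(0,120,\frac{239}2,\frac{15}2)&0&\text{unchanged}
\end{array}
\]
Each leader carries the fraction $1/h$ of these masses. The purpose of the block is the decrease from $240$ to $239$.

\emph{Step 2: the trap.} Put $x^{(i)}=\sum_{l\le i}M_lJ^{-1}e_l$. This vector is nonnegative and supported on the first $i$ coordinates. At $x^{(i)}$ we have $\xi=J^\top(e_{i+1}+\dots+e_5)$. The first four coordinates evolve as follows.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c}
 s&x&(\xi_1,\dots,\xi_4)&(p_{11},\dots,p_{14})\text{ at the end}\\\hline
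 {[0,1)}&0&(1,0,-1,1)&(1,0,-1,1)\\
 {[1,2)}&x^{(1)}&(0,1,0,0)&(1,1,-1,1)\\
 {[2,3)}&x^{(2)}&(0,0,2,-2)&(1,1,1,-1)\\
 {[3,s^*)}&x^{(3)}&(0,0,0,2)&(1,1,1,2s^*-7)\\
 {\ge s^*}&x^{(4)}&0&\text{unchanged}
\end{array}
\]
Here $s^*$ is the first time after $3$ at which some neuron holds $+4$. Up to $s=3$ we have $p_{k4}=-p_{k3}$, so a follower cannot hold coordinate $4$ during that period without causing (a).

Outside the amplifier, a follower can have mass only on trap coordinate $4$, and this mass is at most $S/2$. For $s\ge1$, each leader has a mass of at least $48S$ in the dip. By \eqref{eq:speed},
\begin{equation}\label{eq:slower}
 \rho_k\le\frac{\Theta(S/2)+o(1)}{\Theta(48S)}<1\qquad(k>h,\ s\ge1).
\end{equation}
Together with Lemma~\ref{lem:amp}, this gives $s_k<s$.

\emph{Step 3: a follower captures trap coordinate 4.} Before $s^*$, all masses outside the dip are $O(\eta)$. By \eqref{eq:speed}, every follower has $\rho_k=\rho'+o(1)$ on $[2,3)$ and $\rho_k=\rho''+o(1)$ on $[3,s^*)$, where
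\[
 \rho'=\frac1{\Theta(240KS/h)}<\rho''=\frac1{\Theta(239KS/h)},\qquad2\rho'<\kappa .
\]
By Lemma~\ref{lem:amp}, at $s=3$ every follower has
\begin{equation}\label{eq:behind}
 p_{k3}=-p_{k4}=-1+2\rho'+o(1)\in(-1,-1+\kappa).
\end{equation}
After that, $p_{k4}$ increases at rate $2\rho''+o(1)$. Hence $s^*=3+\rho'/\rho''+o(1)\in(3,4)$. At this time the leaders have $|p_{14}|<1$. So from $s^*$ on, the mass $S/2$ of coordinate $4$ belongs entirely to followers.

\emph{Step 4: event (a) does not occur.} In the dip, $\xi_j\ge0$ except for $j=1$ on $[3,4)$, and $\int(\xi_j)_+\,ds\le1$. Every $\xi_j$ is positive on $[0,1)$, where the followers' clocks advance by less than $1$. By \eqref{eq:slower}, a follower therefore has $-\frac1{12}\le p_{kj}<1$. In the trap, $0\le p_{k1}\le s_k(\tau_1)<1$ and $0\le p_{k2}\le\int_1^2\rho_k\,ds<1$. Finally, $-1<-s_k(\tau_1)\le p_{k3}\le0$ by \eqref{eq:behind}.

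\emph{Step 5: event (c) occurs before (b).} The definition of $J_5$ gives, for every neuron,
\begin{equation}\label{eq:five}
 p_{k5}=\kappa s_k-(1-5\kappa)p_{k3}.
\end{equation}
Thus $-5$ is never held, and $+5$ is not held while $s<5$. For $s\ge4$, a leader has six nonzero masses outside the amplifier, each at most $120KS$. By \eqref{eq:speed},
\[
 \alpha_1\le3\,\Theta(120KS)\le720K^2\,\Theta\bigl(S/(2K)\bigr).
\]
At each such time, some follower has mass at least $S/(2K)$ on trap coordinate $4$. Hence $\sum_{k>h}\rho_k\ge1/(720K^2)$. On the other hand, \eqref{eq:behind}, \eqref{eq:five} and $p_{k5}\le1$ force $s_k\le6$ for every follower. It follows that
\[
 s\le4+6K\cdot720K^2<N .
\]
By \eqref{eq:star}, event (b) does not occur. Since $s\ge\tau$, the time $\min\{\tau_2,\bar\tau\}$ is finite.

All the times described, including the last, are safe. By Lemma~\ref{lem:limit}, $\tau_2<\bar\tau$, and at $\tau_2$ some neuron holds $+5$. The cone $\mathcal C(\tau_2)$ is then generated by the vectors $e_j$ on the support of $x^\dagger$. Hence $x(\tau_2)=x^\dagger$ and $\xi=0$. No further arrival takes place, all later times are safe, and $\bar\tau=\infty$.
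\end{proof}

\subsection{The lower bound and the threshold}

It remains to return from slow time to the limit $t\to\infty$ at fixed $\eps$.

\begin{theorem}\label{thm:lower}
Let $K\ge2$ and $R\ge2$, and let $P\ge0$ be an integer. Let $\gamma$ be an activation of at most exponential growth, or more generally one with $F(\infty)>4/\kappa^2$. There are $P+9$ diagonal measurements of a rank-one matrix $X^\star\in\R^{(P+11)\times(P+11)}$, and an interpolant $X^\dagger$ of rank $P+9$, with the following properties.

(i) $X^\star$ is the unique interpolant of least nuclear norm.

(ii) $\langle X^\dagger,X^\star\rangle=0$ and $\|X^\dagger\|_*>R\|X^\star\|_*$.

(iii) Along every sequence $\eps\to0$ of initializations satisfying (Lead), gradient flow converges to zero loss for all small $\eps$, and $X^\eps_\infty\to X^\dagger$.
\end{theorem}
\begin{proof}
Parts (i) and (ii) are Lemma~\ref{lem:opt}. For (iii), pass to a subsequence as above. By Lemma~\ref{lem:path}, there is a slow time $\tau$ at which the parameters converge to a point $\theta^\circ$ with output $x^\dagger$. On a small fixed ball around $\theta^\circ$, we have $\omega_j\ge c$ on the support of $x^\dagger$. The corresponding columns span $\R^m$, so $\|\dot\theta\|^2\ge c'L$ on the ball.

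The loss at time $\Lambda\tau$ tends to zero. By \eqref{eq:PL}, for small $\eps$ the flow never leaves the ball, converges to zero loss, and travels a further distance that tends to zero with $\eps$. Thus $X^\eps_\infty\to X^\dagger$ along the subsequence. Every subsequence has a further subsequence of this kind, which proves (iii).
\end{proof}

Combining the two directions gives the main result.

\begin{theorem}\label{thm:sharp}
Let $K\ge2$ and $R\ge2$.

(i) Let $\gamma$ grow at most exponentially, and take the instance of Theorem~\ref{thm:lower} with $P=0$. For Lebesgue almost every fixed $(\bar u,\bar v)$, we have $X^\eps_\infty\to X^\dagger$. If $\bar u_k=\sigma_k\mathbf1$ and $\bar v_k=0$ with fixed $\sigma_k>0$, then
\[
 \lim_{\eps\to0}X_\infty^\eps=\begin{cases}X^\star&\text{if }\sigma_1=\dots=\sigma_K,\\ X^\dagger&\text{otherwise.}\end{cases}
\]

(ii) Let $\gamma$ be any activation, and let $\delta_0(\eps)\in[0,1]$. Suppose that
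\begin{equation}\label{eq:threshold}
 \delta_0(\eps)\log^P(1/\eps)\to0\quad\text{for every }P .
\end{equation}
Then $\|X_\infty^\eps\|_*\to\OPT$ on every aligned instance, for all initializations of spread at most $\delta_0(\eps)$. If \eqref{eq:threshold} fails, there are an aligned instance and initializations of spread $\delta_0(\eps)$ for which $\|X_\infty^\eps\|_*>R\cdot\OPT$ along a sequence $\eps\to0$.
\end{theorem}
\begin{proof}
(i) The amplifier has a single coordinate, $j=0$. For almost every $(\bar u,\bar v)$, all $\sigma^\pm_{kj}$ are positive and $\sigma^+_{k0}$ has a unique maximizer $k$. After relabeling the neurons, (Lead) holds with $h=1$. For unequal $\sigma_k$, it holds with $h$ equal to the multiplicity of the largest one. For equal $\sigma_k$, use Theorem~\ref{thm:upper} and the uniqueness of $X^\star$.

(ii) The first claim is Theorem~\ref{thm:upper}. If \eqref{eq:threshold} fails, then $\delta_0(\eps)\ge c\Lambda^{-P}$ along a sequence, for some integer $P\ge0$. Take $\bar u_1=e^{\delta_0(\eps)}\mathbf1$, $\bar u_k=\mathbf1$ for $k\ge2$, and $\bar v=0$. This satisfies (Lead), so Theorem~\ref{thm:lower} applies if $F(\infty)>4/\kappa^2$.

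Otherwise, choose an integer $\ell$ with $\ell F(\infty)>4/\kappa^2$. Replacing $\gamma$ by the activation $\gamma_\ell(z)=\ell\gamma(z/\ell)$ multiplies $F(\infty)$ by $\ell$. Take the instance of Theorem~\ref{thm:lower} for $\gamma_\ell$, repeat each column of $B$ exactly $\ell$ times, and train with $\gamma$. The copies of each coordinate remain equal. By \eqref{eq:flow}, the variables $(\alpha,\sqrt\ell\,u,\sqrt\ell\,v)$ of one copy follow the flow for $\gamma_\ell$ on the original instance. The two outputs have the same nuclear norm, and the two instances have the same $\OPT$.
\end{proof}

\begin{remark}
For the identity activation, the initialization need not be aligned. With diagonal measurements, the $j$th rows of arbitrary factors satisfy
\[
 \frac d{dt}(U_{k,j}\pm V_{k,j})=\pm\alpha_k\xi_j(U_{k,j}\pm V_{k,j}).
\]
These vectors keep their directions, and the diagonal of $X$ is the output of \eqref{eq:flow} with $u_{kj}\pm v_{kj}=\|U_{k,j}\pm V_{k,j}\|_2$. Start the factors at $\eps$ times independent dense Gaussian matrices, on the instance with $K=2$ and $P=0$. By Theorem~\ref{thm:lower} and \eqref{eq:diag}, the model $\alpha_1U_1V_1^\top+\alpha_2U_2V_2^\top$ almost surely has $\liminf_{\eps\to0}\|X^\eps_\infty\|_*>R\cdot\OPT$. On the same instance, the model $\alpha UV^\top$ almost surely recovers $X^\star$ as $\eps\to0$. This follows from Theorem~\ref{thm:upper}, because $\|X\|_*\le\frac\alpha2(\|U\|_F^2+\|V\|_F^2)=\|x\|_1+O(\eps^2)$.
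\end{remark}

\section{Summary and future directions}

We have determined how much the neurons of an SNN can differ at initialization before the nuclear norm theorem of \cite{chu} fails. One neuron tolerates every nondegenerate aligned shape. Two or more tolerate, on all aligned instances, exactly the spreads that decay faster than every power of $1/\log(1/\eps)$. For larger spreads the nuclear norm can be too large by any factor, even though the loss tends to zero and the convex program recovers a rank-one matrix exactly.

Our instances are worst-case, and we do not know whether the failure is typical for random aligned measurements. Theorem~\ref{thm:lower} shows that the exponent in Theorem~\ref{thm:upper} must grow at least linearly with $m$, but our upper bound on it depends on the whole instance. It is open whether it can be bounded in terms of the dimensions alone. It would also be interesting to know whether a single neuron with a nonlinear activation keeps its bias under a dense random initialization.

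\end{document}
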